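\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{The Cost of Anonymity in Bipartite Networks under Active Fingerprinting Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An active fingerprinting attack identifies a victim by querying her group memberships in a public bipartite network with $m$ users. This paper asks how many false answers her device must give to defeat every such attack, when it knows the network but not the future queries. The victim is uniformly distributed, and anonymity means that no user's posterior probability ever exceeds $2/K$, where $8\le K\le m/3$. For a radius $r\ge1$ chosen in advance, false answers are counted while the victim is one of $K$ users who lie within Hamming distance $r$ of a common user on the queried groups. A condition of this kind is necessary. On every network, anonymity can be maintained against any number of adaptive queries with $O(r\log m\log\log m)$ false answers in expectation. If the query list is fixed but unknown to the device, then $O(r\log(m/K))$ false answers suffice with probability $7/8$. This order is necessary on some networks, although $3r$ false answers suffice for a known list. The adaptive result rests on a rate--distortion argument that gives a purely differentially private answering rule whose error does not grow with the number of queries.
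\end{abstract}

\section{Introduction}

The groups that a person has joined, like the sites or places that she has visited, form a fingerprint. Wondracek et al.\ \cite{wondracek} showed that a website can test a visitor's memberships one at a time and match the results against a public network. Shirani, Garg and Erkip \cite{sge} analyzed this attack using information thresholds, and Shariatnasab, Shirani and Erkip \cite{sse} extended the analysis to growing networks. For power-law networks, Shariatnasab, Shirani and Anwar \cite{ssa} proposed the augmented information threshold strategy (A-ITS), which queries the largest groups first. Attacks with a limited number of queries are studied in \cite{gulyas}.

In \cite{sge,sse,ssa}, the responses pass through a fixed noisy channel, and the question is how soon the attacker succeeds. Here the responses are chosen by the victim's device, which we call a \emph{filter}. The filter cannot tell an honest site from an attacker. It should therefore answer almost every query correctly, while ensuring that no sequence of queries identifies the victim. We ask: \emph{how many false answers does this require?}

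The obvious defenses do not achieve both goals. Independent noise falsifies a fixed fraction of the answers. Clustering the users in advance can be very costly, since users who agree on the groups of interest to one site may differ on all others. Answering truthfully until few candidates remain also fails, because an early answer may exclude exactly those users who later turn out to resemble the victim.

We bound the cost for arbitrary networks. Say that the victim is \emph{covered} while she belongs to a crowd of $K$ users of radius $r$ on the queried groups. The filter knows the network, $r$ and $K$. Starting from a uniform prior, it must keep every posterior probability at or below $A/K$ at all times. Assume $2\le A\le K\le m$ and $r\ge\ln A$, and put
\begin{align}
\rho\triangleq\frac{\ln(Am/K)}{\ln A}.\label{eq:rho}
\end{align}
Our results are the following.
\begin{itemize}
\item Every network has such a filter which, for every victim and every adaptive querier, gives $O(r\ln m\,\ln\ln m/\ln A)$ expected false answers while the victim is covered (Theorem \ref{th:adaptive}).
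\item A second filter has the same anonymity against all attackers. On each fixed query list, it gives $O(r\rho)$ false answers while the victim is covered, with probability $7/8$ (Theorem \ref{th:fixed}).
\item If $4A\le K\le m/3$, there are networks on which $\Omega(r\rho)$ false answers are necessary, even for fixed lists (Theorem \ref{th:converse}). Thus the second bound is tight in the worst case. For $K\le\sqrt m$, the first is tight up to a factor $\ln\ln m$, which we have not been able to remove.
\item As the main tool, we show that any number of adaptive queries can be answered with pure $\epsilon$-differential privacy for the victim's edges and $O(\epsilon^{-1}\ln m\,\ln\ln m)$ expected errors, for $0<\epsilon\le1$ (Theorem \ref{th:private}).
\end{itemize}

Hiding in a crowd goes back to $k$-anonymity \cite{sweeney}, and the case of a known query list is the clustering problem of Aggarwal et al.\ \cite{aggarwal}. The Buddies system \cite{buddies} maintains anonymity sets online by simulating the attacker. The principle that a decision to stop answering must itself leak nothing comes from simulatable auditing \cite{kmn}.

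The published results closest to Theorem \ref{th:private} concern private prediction from experts. Treating the users as experts, the algorithm of Asi, Feldman, Koren and Talwar \cite{afkt} makes $O(\epsilon^{-1}(\log^2m+\log m\log T))$ errors on $T$ non-adaptive queries, with constant probability. Kaplan et al.\ \cite{kaplan} obtain a bound quadratic in $\epsilon^{-1}\log m$ under a different, approximate notion of privacy. Both works also protect the queried examples. In our setting the groups are public, and the proof uses this throughout. Online learning with independently randomized labels is studied in \cite{wu}.

Our filters use randomized response \cite{warner}, weighted majority voting \cite{lw}, and a variant of the sparse vector technique \cite{dr}. They also use the exponential mechanism \cite{mt}, whose connection to rate--distortion theory was noted in \cite{mir}, and binary merging of blocks \cite{bs,dnpr}. The new step is a rule that decides when a block of past queries is worth the privacy it would cost to use.

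\textit{Notation:} We write $[m]=\{1,\dots,m\}$. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats. The letter $C$ denotes an absolute constant, and so do the constants hidden in $O$, $\Omega$ and $\Theta$.

\section{Crowds, Private Answers, and Rate--Distortion Values}
\label{sec:tools}
This section defines filters and crowds, and states the privacy theorem together with the two propositions behind it.

\subsection{Filters and Crowds}
A network has $m\ge3$ users and $n$ groups. The fingerprint of user $i$ is $x_i\in\{0,1\}^n$, where $x_{i,j}=1$ if $i$ belongs to group $j$. For $\cB\subseteq[n]$, let $d_\cB(x,x')$ be the Hamming distance on the coordinates in $\cB$. In the arguments and subscripts of functions of fingerprints, we write $i$ for $x_i$.

\begin{Definition}[\textbf{Filter}]
A querier asks about distinct groups $j_1,j_2,\dots$, chosen adaptively and possibly at random. A filter knows the network and the victim's index $M$. It responds to $j_t$ with a random reply $R_t$, which consists of an answer $Y_t\in\{0,1\}$ and possibly an auxiliary message from a finite set. The transcript is $\mathcal T_t=(j_1,R_1,\dots,j_t,R_t)$, and its likelihood is
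\[
L_t(i)\triangleq\prod_{s\le t}P(R_s\mid M=i,\mathcal T_{s-1},j_s).
\]
The answer $Y_t$ is false if $Y_t\ne x_{M,j_t}$. The total number of false answers is $F$.
\end{Definition}

Taking the groups to be distinct loses nothing, since a repeated query can be given its earlier reply. It is not counted again. We write $d_t$ for the distance on $\{j_1,\dots,j_t\}$.

\begin{Definition}[\textbf{Crowd}]
An $(r,K)$-crowd at time $t$ is a set of at least $K$ users, all within $d_t$-distance $r$ of some one user. A user is covered at time $t$ if she belongs to such a set. The number of false answers given at times when the victim is covered is $F^*$.
\end{Definition}

Distances only grow, so a crowd at time $t$ was a crowd at all earlier times.

\subsection{Private Answers to Adaptive Queries}

\begin{Definition}[\textbf{Private Filter}]
A filter is $\epsilon$-private if it depends on $M$ only through $x_M$, is defined for every input $x\in\{0,1\}^n$, and satisfies
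\begin{align}
L_t(x)\le e^{\epsilon d_t(x,x')}L_t(x')\label{eq:dp}
\end{align}
for all $x,x'$ and all transcripts.
\end{Definition}

This is pure differential privacy \cite{dr} with respect to one edge of the victim.

\begin{Theorem}[\textbf{Private Answers}]
\label{th:private}
For every network and every $\epsilon\in(0,1]$, there is an $\epsilon$-private filter such that, for every user $i$ and every querier,
\[
\E(F\mid M=i)\le\frac{C\ln m\,\ln\ln m}{\epsilon}.
\]
\end{Theorem}
\begin{proof}
See Appendix \ref{app:private}.
\end{proof}

The filter answers by a majority vote of the users, weighted by their posterior probabilities. It stores past queries in blocks and assigns each block a rate--distortion value. When two blocks are combined, either their values nearly add, or one private message about their union reveals information comparable to the deficit. In the first case the filter keeps the union. In the second it sends the message and discards both blocks. Neither a block's value nor the total information can exceed $\ln m$, and this limits the number of errors.

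\subsection{Rate--Distortion Values and Epochs}
Fix $\theta\in(0,1]$.

\begin{Definition}[\textbf{Value of a Set of Groups}]
For $\cB\subseteq[n]$ and $M$ with distribution $\pi$, let
\[
W_\cB(\pi)\triangleq\min\big\{I(M;Z)+\theta\,\E\,d_\cB(M,Z)\big\},
\]
where the minimum is over all channels from $M$ to a user $Z\in[m]$.
\end{Definition}

\begin{Proposition}[\textbf{Properties of the Value}]
\label{prop:value}
We have $0\le W_\cB(\pi)\le\ln m$, and the following hold.

(a) For some distribution $Q$ on $[m]$, the minimum is attained by the channel
\begin{align}
\nu(z\mid x)=\frac{Q(z)e^{-\theta d_\cB(x,z)}}{\sum_{z'}Q(z')e^{-\theta d_\cB(x,z')}}.\label{eq:gibbs}
\end{align}
It satisfies $\nu(z\mid x)\le e^{2\theta d_\cB(x,x')}\nu(z\mid x')$ for all $x,x'\in\{0,1\}^n$.

(b) If $V$ is a finite random variable and $\pi_V$ is the law of $M$ given $V$, then
\[
W_\cB(\pi)\le I(M;V)+\E\,W_\cB(\pi_V).
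\]

(c) If $\cB_1,\cB_2$ are disjoint and $Z$ is optimal for their union, then
\[
W_{\cB_1}(\pi)+W_{\cB_2}(\pi)\le W_{\cB_1\cup\cB_2}(\pi)+I(M;Z).
\]

(d) Let $\omega$ be a distribution on $[m]$. Suppose that $\omega\{c:x_{c,j}=y_j\}\ge1/2$ for all $j\in\cB$, and put $u_c=\theta d_\cB(c,y)$. Then
\[
W_\cB(\pi)+\KL(\pi\|\omega)\ge\tfrac16\,\pi\{c:u_c\ge1\}.
\]
\end{Proposition}
\begin{proof}
See Appendix \ref{app:value}.
\end{proof}

In a sparse network most queries concern small groups and cause almost no errors. The smallest blocks should therefore be delimited by the victim's error count, and not by the number of queries. The next definition does this privately.

\begin{Definition}[\textbf{Epoch}]
\label{def:epoch}
An epoch with weights $\omega$ answers each query by an $\omega$-majority vote. Number its steps $t=1,2,\dots$. Let $u_x(t)$ be $\theta$ times the number of its first $t$ answers that disagree with $x$, and define
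\begin{align*}
\gamma_t&\triangleq\frac15\sum_{k\ge1}e^{-k/2}\,\omega\{c:u_c(t-1)<k\le u_c(t)\},\\
S_x(t)&\triangleq1+\sum_{s\le t}\gamma_se^{u_x(s)}.
\end{align*}
After step $t$, on input $x$, the epoch closes with probability $1-S_x(t-1)/S_x(t)$. Whether it closes is announced in the reply.
\end{Definition}

\begin{Proposition}[\textbf{Privacy and Errors in an Epoch}]
\label{prop:epoch}
(a) If two inputs differ on $d$ groups of an epoch, the likelihoods of its announcements differ by a factor of at most $e^{3\theta d}$.

(b) Let $M$ and the querier have any joint distribution. Condition on the transcript at the start of an epoch, and suppose that $\omega$ is the conditional law of $M$. Let $\tau$ be the last step of the epoch, whether it closes or the queries run out. Let $\pi'$ be the law of $M$ given the transcript after that step. Then
\begin{align}
P\big(\text{the epoch closes and }u_M(\tau)<1\big)&\le\tfrac12,\label{eq:false}\\
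\E\,u_M(\tau)&\le34+8\,\E\,\KL(\pi'\|\omega).\label{eq:errors}
\end{align}
\end{Proposition}
\begin{proof}
See Appendix \ref{app:epoch}.
\end{proof}

\section{Defense Strategies and Fundamental Performance Limits}
This section turns to anonymity and shows what it costs.

\subsection{Defense Scenario}
\noindent\textbf{Network:} The network is arbitrary. Both the attacker and the filter know it exactly.

\noindent\textbf{Victim:} The index $M$ is uniform on $[m]$.

\noindent\textbf{Attacker:} The attacker knows the filter's rule and may ask about any number of groups. It learns about $M$ only through the replies. Its posterior is therefore $\pi_t(i)=L_t(i)/\sum_cL_t(c)$, whatever its strategy.

\noindent\textbf{Parameters:} The integers $r,K$ and the real number $A$ are fixed in advance, with $2\le A\le K\le m$ and $r\ge\ln A$.

\begin{Definition}[\textbf{Anonymity}]
A filter is $p$-anonymous if $\pi_t(i)\le p$ for every user $i$ and every transcript of positive probability.
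\end{Definition}

Against such a filter, A-ITS and every other attack succeed with probability at most $p$. Hiding the auxiliary messages preserves anonymity, since it averages the posteriors.

The next proposition shows that crowds are the right benchmark on every network.

\begin{Proposition}[\textbf{The Role of Crowds}]
\label{prop:crowds}
(a) For every $p$-anonymous filter, every querier and every $f\ge0$,
\[
P\big(M\text{ is in no }(2f,\tfrac1{2p})\text{-crowd at the end}\big)\le2P(F>f).
\]
(b) If the query list is known in advance, there is a filter that is $1/K$-anonymous on that list and has $F\le3r$ for every victim who is covered at the end.
\end{Proposition}
\begin{proof}
See Appendix \ref{app:crowds}. Part (b) is the clustering argument of \cite{aggarwal}.
\end{proof}

\subsection{Defense Strategies Based on Imitation}
Both of our filters maintain a shrinking set $\cA_t$ of \emph{active} users, determined by $\mathcal T_{t-1}$ and $j_t$. An active victim $i$ draws her reply from a prescribed law $P_t(\cdot\mid i)$. An inactive victim imitates a random active user, by drawing her reply from
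\[
\overline P_t(\cdot)\triangleq\sum_{c\in\cA_t}\frac{\pi_{t-1}(c)}{\pi_{t-1}(\cA_t)}P_t(\cdot\mid c).
\]
The reply then has law $\overline P_t$ given the past and the query. By Bayes' rule,
\begin{align}
\pi_t(i)=\begin{cases}\pi_{t-1}(i)\,P_t(R_t\mid i)/\overline P_t(R_t),&i\in\cA_t,\\ \pi_{t-1}(i),&i\notin\cA_t.\end{cases}\label{eq:bayes}
\end{align}
If $\pi_{t-1}(\cA_t)=0$, inactive victims send a fixed reply and the posterior does not change. In both cases, a user's posterior is frozen once she becomes inactive.

\noindent\textbf{Covering Filter:} The active users are those covered at time $t$. They follow the filter of Theorem \ref{th:private} with $\epsilon=\ln A/(2r)$.

\begin{Theorem}[\textbf{Adaptive Queries}]
\label{th:adaptive}
The covering filter is $A/K$-anonymous. For every user $i$ and every querier,
\[
\E(F^*\mid M=i)\le Cr\,\frac{\ln m\,\ln\ln m}{\ln A}.
\]
\end{Theorem}
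\begin{proof}
See Appendix \ref{app:adaptive}.
\end{proof}

\begin{Remark}
The guarantee for every user is obtained from the minimax theorem, and we claim no efficient implementation. If $F^*$ is averaged over the uniform victim, the explicit filter in Appendix \ref{app:private} can be used instead, with the same bound.
\end{Remark}

An adaptive querier can inspect the replies and then decide which users remain close to the victim. The covering filter withstands this because \eqref{eq:dp} holds for all pairs at once. When the crowd does not depend on the replies, a simpler filter attains the optimal order.

\noindent\textbf{Threshold Filter:} Fix $\delta\in(0,1/2]$ and let
\begin{align}
b\triangleq\frac{\ln A}{36\sqrt{r\ln(10A/\delta)}}.\label{eq:bias}
\end{align}
A user is active at time $t$ if her posterior was at most $A^{2/3}/K$ at all earlier times. The answer $Y_t$ is a majority vote of the active users with weights $\pi_{t-1}$. An active victim also sends a bit $Z_t$, which equals $x_{M,j_t}$ with probability $(1+b)/2$.

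\begin{Theorem}[\textbf{Fixed Crowds and Fixed Lists}]
\label{th:fixed}
The threshold filter is $A/K$-anonymous. Fix a user $i$, a querier, and a set $\cC\ni i$ of users, which the filter need not know. Given $M=i$, with probability at least $1-\delta$, the number of false answers given while $\cC$ is an $(r,K)$-crowd is at most
\begin{align}
Cr\,\frac{\ln(A/\delta)}{(\ln A)^2}\,\ln\frac{Am}{K\delta}.\label{eq:fixed}
\end{align}
In particular, on every fixed query list, $F^*$ is at most \eqref{eq:fixed} with probability at least $1-\delta$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

\subsection{The Cost of Not Knowing the Queries}

\begin{Theorem}[\textbf{Converse}]
\label{th:converse}
Suppose that $4A\le K\le m/3$. There is a network with $m$ users, together with a family of fixed query lists, with the following properties. On each list, every user is covered at all times. For every $A/K$-anonymous filter, some list in the family has
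\[
P\big(F>r\rho/72\big)\ge\tfrac14,
\]
where $\rho$ is given by \eqref{eq:rho}.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

Theorems \ref{th:adaptive}--\ref{th:converse} and Markov's inequality give the following.

\begin{Corollary}
Suppose that $4A\le K\le m/3$. Let $f_{\rm fix}$ be the least $f$ such that every network with $m$ users has an $A/K$-anonymous filter with $P(F^*\le f)\ge7/8$ on every fixed list. Define $f_{\rm ad}$ in the same way for adaptive queriers. Then
\[
f_{\rm fix}=\Theta\Big(r\,\frac{\ln(Am/K)}{\ln A}\Big),\qquad f_{\rm fix}\le f_{\rm ad}\le Cr\,\frac{\ln m\,\ln\ln m}{\ln A}.
\]
\end{Corollary}

Compared with Proposition \ref{prop:crowds}(b), ignorance of a fixed list costs a factor of order $\ln(m/K)$ when $A=2$. It costs only a constant factor when $A$ is a fixed positive power of $m$.

\section{Implications for Power-Law Networks}
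Groups that are never queried play no role in Theorem \ref{th:converse}. By adding sufficiently many of them, the empirical distribution of group sizes can be brought arbitrarily close to any power law on $[m]$. The exponent alone therefore does not rule out the logarithmic cost.

The group sizes do limit which memberships a filter can usefully confirm. Let $D_j$ be the size of group $j$.

\begin{Proposition}[\textbf{Small Groups}]
If all groups are queried, every $p$-anonymous filter has
\[
\E F\ge\frac1m\sum_{j:\,D_j\le1/(2p)}D_j.
\]
\end{Proposition}
\begin{proof}
The final posterior mass of such a group is at most $1/2$. Either answer about it is therefore false with conditional probability at least that mass, whose expectation is $D_j/m$.
\end{proof}

Denying every membership costs $\frac1m\sum_jD_j$. Any improvement must thus come from the large groups, which are the ones that A-ITS queries first. In a random network with $P(D_j=d)\le c\,d^{-\alpha}$ for all $j,d$ and some $\alpha>2$, the expected improvement is at most $(n/m)p^{\alpha-2}$ times a constant depending on $c$ and $\alpha$.

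In the regime of \cite{ssa}, where the average number of memberships is bounded, denial already has bounded cost, and our upper bounds do not improve on it. They are useful when users have many more than $r\ln m$ memberships among the queried groups and form crowds on those groups.

\section{Conclusion}
We studied filters that know the network and keep a uniformly chosen victim anonymous against all active fingerprinting attacks. While the victim belongs to a crowd, the number of false answers can be bounded independently of the number of queries. In the stated parameter range, its worst-case order is $r\ln(Am/K)/\ln A$ for fixed lists. For adaptive queriers and $K\le\sqrt m$, it is larger by at most a factor $\ln\ln m$. Whether that factor is necessary remains open, as does an efficient construction with the adaptive guarantee for every user.

\appendices
\section{Proof of Theorem \ref{th:private}}
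\label{app:private}
We may assume that the querier asks about all $n$ groups, since this can only increase $F$.

\textit{Reduction to a known distribution.} A filter without auxiliary messages is described by the numbers $L_t(x)$, indexed by $x$, $(j_1,\dots,j_t)$ and $(y_1,\dots,y_t)$. These are nonnegative, $L_0=1$, and summing $L_t$ over $y_t$ gives $L_{t-1}$. Together with \eqref{eq:dp}, these conditions define a compact polytope. For each of the finitely many pairs of a user and a deterministic querier, $\E F$ is linear on this polytope.

By the minimax theorem, it suffices to fix a joint distribution of $M$ and the querier, and to construct an $\epsilon$-private filter with $\E F\le C\epsilon^{-1}\ln m\ln\ln m$ under that distribution. This filter may use auxiliary messages, since summing them out preserves \eqref{eq:dp}.

From now on, $\pi$ is the conditional law of $M$ given all queries and messages so far. The queries themselves may carry information about $M$. On histories of probability zero, let $\pi$ be uniform. If $M$ is uniform and independent of the querier, then $\pi$ does not depend on the querier's strategy, and the filter below is explicit.

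\textit{The filter.} Put $\theta=\epsilon/5$, $h=\ln m$ and $J=\lceil\log_2(100h)\rceil$. Run consecutive epochs, each with $\omega$ equal to the value of $\pi$ at its start. When an epoch closes, its groups form a block of level $0$. Whenever two blocks $\cB_1,\cB_2$ have the same level $l$, do one of the following.
\begin{itemize}
\item \textbf{Merge:} If $(1+1/J)W_{\cB_1\cup\cB_2}(\pi)\ge W_{\cB_1}(\pi)+W_{\cB_2}(\pi)$, replace them by their union, at level $l+1$.
\item \textbf{Release:} Otherwise, delete both blocks and send $Z$, drawn from the optimal channel \eqref{eq:gibbs} for their union.
\end{itemize}
A block that reaches level $J$ is deleted. There are never more than $J+1$ blocks.

\textit{Privacy.} The transcript determines the answers, the blocks and all parameters of the rules. Its likelihood is a product with one factor for each epoch and one for each release. Each queried group lies in one epoch and takes part in at most one release. Propositions \ref{prop:value}(a) and \ref{prop:epoch}(a) give \eqref{eq:dp} with $3\theta+2\theta=\epsilon$.

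\textit{An upper bound on the values of the epochs.} Let $N$ be the number of closed epochs. Let $\Sigma$ be the sum of their values $W_\cB(\pi)$, each taken at the moment of closing. Consider
\[
\Phi\triangleq\sum_{\text{blocks }\cB}(1+1/J)^{\mathrm{level}(\cB)}\,W_\cB(\pi).
\]
Initially $\Phi=0$, and always $\Phi\le e(J+1)h$. New blocks add $\Sigma$ in total, and merges do not decrease $\Phi$. There are three kinds of losses.

First, a query or message $V$ changes $\pi$. By Proposition \ref{prop:value}(b), the expected loss given the past is at most $e(J+1)I(M;V\mid\text{past})$. By the chain rule, these informations have expected sum at most $h$.

Second, a release deletes two blocks. Write $w=W_{\cB_1}(\pi)+W_{\cB_2}(\pi)$. The merge condition has failed, so Proposition \ref{prop:value}(c) gives
\[
I(M;Z\mid\text{past})\ge w-W_{\cB_1\cup\cB_2}(\pi)>\frac{w}{J+1}.
\]
The loss is at most $ew\le e(J+1)I(M;Z\mid\text{past})$. Its expected total is again at most $e(J+1)h$.

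Third, deleting a block of level $J$ loses at most $eh$. Such a block consists of $2^J\ge100h$ epochs, so these losses total at most $eN/100$.

Adding the three losses to the final value of $\Phi$ gives
\begin{align}
\E\Sigma\le3e(J+1)h+\frac e{100}\E N.\label{eq:upper}
\end{align}

\textit{A lower bound on the values of the epochs.} For an epoch with initial law $\omega$ and final law $\pi'$, the conditional expectation of $\KL(\pi'\|\omega)$ is the information gained about $M$ during the epoch. These divergences therefore have expected sum at most $h$.

At most $N+1$ epochs start. By \eqref{eq:false}, the expected number that close with $u_M\ge1$ is at least $\E N-(\E N+1)/2$. Applying Proposition \ref{prop:value}(d) to each closed epoch gives
\begin{align}
\E\Sigma\ge\frac{\E N-1}{12}-h.\label{eq:lower}
\end{align}
Since $1/12>e/100$, inequalities \eqref{eq:upper} and \eqref{eq:lower} imply $\E N=O(Jh)$. Summing \eqref{eq:errors} over the epochs gives
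\[
\theta\,\E F\le34(\E N+1)+8h=O(Jh).
\]
As $J=O(\ln\ln m)$, the theorem follows. \qed

\section{Proof of Proposition \ref{prop:value}}
\label{app:value}
Both terms in the definition of $W_\cB$ are nonnegative, and $Z=M$ gives $W_\cB(\pi)\le H(M)\le\ln m$.

(a) For any channel $\nu$, we have $I(M;Z)=\min_Q\E\,\KL(\nu(\cdot\mid M)\|Q)$. For fixed $Q$, the channel \eqref{eq:gibbs} minimizes $\E\,\KL(\nu(\cdot\mid M)\|Q)+\theta\E\,d_\cB(M,Z)$. The resulting value is
\[
-\E\ln\sum_zQ(z)e^{-\theta d_\cB(M,z)}.
\]
This is continuous in $Q$, so it has a minimizer, and the corresponding channel attains $W_\cB(\pi)$. Replacing $x$ by $x'$ changes the numerator and the denominator in \eqref{eq:gibbs} by a factor of at most $e^{\theta d_\cB(x,x')}$ each.

(b) Given $V$, draw $Z$ from an optimal channel for $\pi_V$, and use $I(M;Z)\le I(M;V)+I(M;Z\mid V)$.

(c) Use $Z$ in the definitions of both $W_{\cB_1}$ and $W_{\cB_2}$, and add the two inequalities.

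(d) We may assume that $\KL(\pi\|\omega)$ is finite. Let $\phi(v)=1-e^{-v}$ and $\sigma_c=\omega(c)(1+\phi(u_c)/3)$. We claim that
\begin{align}
\sum_c\sigma_ce^{-\theta d_\cB(c,z)}\le1\qquad\text{for every user }z.\label{eq:packing}
\end{align}
Fix $z$ and put $g=\sum_c\omega(c)\phi(\theta d_\cB(c,z))$. Let $v_c$ be $\theta$ times the number of $j\in\cB$ with $x_{c,j}=y_j\ne x_{z,j}$. Then $v_c\le\theta d_\cB(c,z)$ and $0\le v_c\le u_z$. By the majority assumption, the $\omega$-mean of $v_c$ is at least $u_z/2$. Concavity of $\phi$ on $[0,u_z]$ now gives $g\ge\phi(u_z)/2$.

Since $u_c\le u_z+\theta d_\cB(c,z)$ and $\phi$ is increasing and subadditive,
\[
\sum_c\omega(c)\phi(u_c)\le\phi(u_z)+g\le3g.
\]
The sum in \eqref{eq:packing} is thus at most $(1-g)+g=1$.

For any channel from $M\sim\pi$ to $Z$, Jensen's inequality and \eqref{eq:packing} give
\[
\E\ln\frac{\sigma_Me^{-\theta d_\cB(M,Z)}}{P(M\mid Z)}\le0.
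\]
Rearranging,
\[
I(M;Z)+\theta\E\,d_\cB(M,Z)\ge\E\ln\frac{\sigma_M}{\pi(M)}=\E\ln\Big(1+\frac{\phi(u_M)}3\Big)-\KL(\pi\|\omega).
\]
Finally, $\ln(1+\phi(1)/3)>1/6$. \qed

\section{Proof of Proposition \ref{prop:epoch}}
\label{app:epoch}
(a) The likelihood of remaining open through step $t$ is $1/S_x(t)$. The likelihood of closing exactly at step $t$ is
\[
\frac{\gamma_te^{u_x(t)}}{S_x(t-1)S_x(t)}.
\]
The answers and the numbers $\gamma_t$ do not depend on $x$. Changing $d$ coordinates of $x$ changes each $u_x(s)$ by at most $\theta d$. Each of the three factors that depend on $x$ therefore changes by a factor of at most $e^{\theta d}$.

(b) The closing rule can be implemented as follows. At the start, draw an independent variable $U$ with $P(U\ge v)=1/v$ for $v\ge1$. Close at the first step with $S_M(t)>U$.

Each user reaches each level $k$ at most once, so
\[
\sum_t\gamma_t\le\frac15\sum_{k\ge1}e^{-k/2}<\frac1e.
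\]
Hence $u_M(t)<1$ implies $S_M(t)<2$. Closing at such a step requires $U<2$, which proves \eqref{eq:false}.

For \eqref{eq:errors}, fix $t$ and an integer $k\ge1$. List the users with $u_c(t)\ge k$ in decreasing order of the time at which they reached $k$. Let $v_c$ be the $\omega$-mass of this list up to and including $c$. A user $c'$ listed no later than $c$ contributes $\frac15e^{-k/2}\omega(c')$ to $\gamma_s$ at a step $s\le t$ with $u_c(s)\ge k$. Therefore $S_c(t)\ge1+av_c$, where $a=e^{k/2}/5$, and
\[
\sum_{c:\,u_c(t)\ge k}\frac{\omega(c)}{S_c(t)}\le\int_0^1\frac{dv}{1+av}\le\int_0^1\frac{dv}{2\sqrt{av}}=\sqrt5\,e^{-k/4}.
\]
The resulting bound also holds trivially for $k=0$. Consequently, for all $t\ge0$,
\begin{align}
\sum_c\omega(c)\frac{e^{u_c(t)/8}}{S_c(t)}\le\sqrt5\sum_{k\ge0}e^{(k+1)/8-k/4}<22.\label{eq:moment}
\end{align}

Condition on the transcript at the end of the epoch. Apply the inequality $\E_{\pi'}f\le\KL(\pi'\|\omega)+\ln\E_\omega e^f$ to
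\[
f(c)=u_c(\tau-1)/8-\ln S_c(\tau-1).
\]
Now take expectations, and use \eqref{eq:moment}, $S_M(\tau-1)\le U$ and $\E\ln U=1$. This gives
\[
\E\,u_M(\tau-1)\le8\big(\E\,\KL(\pi'\|\omega)+\ln22+1\big).
\]
The last step adds at most $\theta\le1$, and \eqref{eq:errors} follows. \qed

\section{Proof of Proposition \ref{prop:crowds}}
\label{app:crowds}
(a) Condition on the final transcript, with posterior $\pi$. Let $\mathcal N$ be the set of users who disagree with at most $f$ answers. The conditional probability of $F>f$ is $1-\pi(\mathcal N)$.

If $|\mathcal N|\ge1/(2p)$, then $\mathcal N$ is a $(2f,1/(2p))$-crowd, and the victim is outside it with probability $1-\pi(\mathcal N)$. Otherwise $\pi(\mathcal N)<1/2$, so $1\le2(1-\pi(\mathcal N))$. In both cases, the conditional probability of being in no such crowd is at most $2(1-\pi(\mathcal N))$. Averaging proves the claim.

(b) Use the distance on the whole list. Among the balls of radius $r$ that are centered at users and contain at least $K$ users, choose a maximal disjoint family. Assign the users of each chosen ball to its center. By maximality, every other covered user is within $3r$ of a chosen center. Assign her to one.

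A covered victim answers with the fingerprint of her center. An uncovered victim acts as a uniformly chosen covered user. Even if the center is revealed, at least $K$ users have likelihood one, so no posterior exceeds $1/K$. If nobody is covered, all answers are $0$. \qed

\section{Proof of Theorem \ref{th:adaptive}}
\label{app:adaptive}
Suppose that $i$ belongs to a crowd $\cC$ at time $t$. All members of $\cC$ have been active so far, so their likelihoods are those of the private filter. They are within distance $2r$ of $i$. By \eqref{eq:dp}, $L_t(c)\ge L_t(i)/A$ for all $c\in\cC$, and hence $\pi_t(i)\le A/K$.

An uncovered user keeps her previous posterior, by \eqref{eq:bayes}. Since $\pi_0(i)=1/m\le A/K$, anonymity follows by induction.

Until the victim becomes uncovered, the interaction has the same law as with the private filter. Theorem \ref{th:private} with $\epsilon=\ln A/(2r)\le1$ therefore bounds $\E(F^*\mid M=i)$. \qed

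\section{Proof of Theorem \ref{th:fixed}}
\label{app:fixed}
Since $r\ge\ln A$, we have $b\le1/36$. Put $\lambda=\ln\frac{1+b}{1-b}\le3b$.

\textit{Anonymity.} By \eqref{eq:bayes}, one step multiplies the posterior of an active user by at most $e^\lambda\le2^{1/3}\le A^{1/3}$. Before that step it was at most $A^{2/3}/K$. Posteriors of inactive users do not change, so none ever exceeds $A/K$.

In the rest of the proof, condition on $M=i$. The claim is trivial if $|\cC|<K$. Otherwise, fix $\cC_0\subseteq\cC$ with $|\cC_0|=K$.

\textit{The victim stays active.} For a user $c$, let $\Lambda_t(c)$ be the log-likelihood ratio of $i$ against $c$ for the bits $Z_s$, computed from the rule for active users. The sum is taken over the steps $s\le t$ at which $i$ is active. Call $c$ \emph{bad} if $\Lambda_t(c)>\frac13\ln A$ at some time with $d_t(i,c)\le2r$.

Only queries on which $i$ and $c$ differ contribute to $\Lambda_t(c)$. Whether a step contributes is determined before its bit is drawn. The contributions thus form an initial segment of an i.i.d.\ sequence with values $\pm\lambda$ and mean $b\lambda$. By \eqref{eq:bias}, the first $2r$ terms have total mean at most $6rb^2\le\frac16\ln A$.

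Hoeffding's maximal inequality \cite{hoeffding} states that, for $k$ independent variables in $[-\lambda,\lambda]$, some partial sum exceeds its mean by $a$ with probability at most $e^{-a^2/(2k\lambda^2)}$. Hence
\[
P(c\text{ is bad})\le\exp\Big(-\frac{(\ln A)^2}{1296\,rb^2}\Big)\le\frac{\delta}{10}.
\]

Suppose that $i$ first becomes inactive at time $t+1$, while $\cC$ is still a crowd. Then $\pi_t(i)>A^{2/3}/K$. Let $c\in\cC_0$ be a user who is not bad. If $c\in\cA_t$, then
\[
\pi_t(c)=\pi_t(i)e^{-\Lambda_t(c)}>A^{1/3}/K.
\]
If $c\notin\cA_t$, her posterior is frozen above $A^{2/3}/K$. Posteriors sum to one, so fewer than $K/A^{1/3}<4K/5$ members of $\cC_0$ are not bad. By Markov's inequality, more than $K/5$ are bad with probability at most $\delta/2$.

\textit{An active victim gives few false answers.} Let $G_t$ count the false answers up to time $t$ given while $i$ is active. At such a false answer, at least half of the active posterior mass disagrees with $i$. The total variation distance between $P_t(\cdot\mid i)$ and $\overline P_t$ is then at least $b/2$, so
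\[
\sum_R\sqrt{P_t(R\mid i)\,\overline P_t(R)}\le\sqrt{1-b^2/4}\le e^{-b^2/8}.
\]
At the other active steps, this sum is at most one. By \eqref{eq:bayes}, the process $e^{b^2G_t/8}\pi_t(i)^{-1/2}$ is a supermartingale with initial value $\sqrt m$.

Since $\pi_t(i)\le A/K$, the final count $G$ satisfies $\E e^{b^2G/8}\le\sqrt{Am/K}$. With probability at least $1-\delta/2$,
\[
G\le\frac8{b^2}\Big(\frac12\ln\frac{Am}K+\ln\frac2\delta\Big).
\]
Substituting \eqref{eq:bias} gives \eqref{eq:fixed}.

On a fixed list, the distances $d_t$ are deterministic. Taking $\cC$ to be a crowd that contains $i$ at the last time she is covered gives the bound on $F^*$. \qed

\section{Proof of Theorem \ref{th:converse}}
\label{app:converse}
\textit{The users.} Put
\[
g=\Big\lfloor\frac K{4A}\Big\rfloor,\qquad q=\lceil8A\rceil,\qquad\ell=\Big\lfloor\log_q\frac mg\Big\rfloor,\qquad q_0=\Big\lfloor\frac m{gq^\ell}\Big\rfloor.
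\]
Then $g\ge1$, $qg\ge K$ and $m/g\ge4Am/K\ge12A\ge q$. In particular $\ell\ge1$, and
\[
\ell\ge\frac{\ln(Am/K)}{2\ln(9A)}\ge\frac\rho9.
\]
Spread the users as evenly as possible over cells labeled
\[
(\xi_0,\xi_1,\dots,\xi_\ell)\in[q_0]\times\{0,\dots,q-1\}^\ell.
\]
Each cell receives between $g$ and $2g$ users. For $l\in[\ell]$, an \emph{$l$-line} is the union of $q$ cells whose labels agree outside coordinate $l$.

\textit{The groups.} For each $l\in[\ell]$ and $a\in[q-1]$, create $r$ \emph{coordinate groups}, each consisting of the users with $\xi_l=a$. For each $l\in[\ell]$ and each $l$-line, create $\ell r$ \emph{line groups}, each equal to that line.

The $l$th list consists of all coordinate groups, in an order that does not depend on $l$, followed by the groups of all $l$-lines. An $l$-line has at least $qg\ge K$ users. On this list, they are all within distance $r$ of any one of them with $\xi_l=0$. Thus every user is covered throughout.

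\textit{The attack.} Estimate each $\xi_l$, $l\in[\ell]$, by the symbol whose membership pattern is nearest to the answers on the groups of coordinate $l$. Distinct patterns differ in at least $r$ places, so a wrong estimate requires at least $r/2$ false answers on those groups.

Let $\mathcal E$ be the event that at most $\ell r/8$ answers on the coordinate groups are false. On $\mathcal E$, at most $\ell/4$ estimates are wrong. This part of the interaction has the same law for all lists. Hence there is an $l$ with
\[
P(\mathcal E\text{ holds and the estimate of }\xi_l\text{ is wrong})\le\tfrac14.
\]

Use the $l$th list, and estimate the victim's $l$-line by the nearest pattern on the line groups. Distinct patterns differ in $2\ell r$ places, so this estimate is correct when $F\le\ell r/8$. The line and $\xi_l$ together determine the cell. The attacker therefore finds the victim's cell with probability at least $P(F\le\ell r/8)-1/4$.

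By anonymity, every cell has posterior mass at most $2gA/K\le1/2$. It follows that $P(F\le\ell r/8)\le3/4$. Since $\ell\ge\rho/9$, the theorem follows. \qed

\end{document}
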